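\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf The Exact Detection Boundary of a VC Class:\\ Two-Sample Testing for Rare Differences\\ under Arbitrary Sample Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ minority and $m\ge n$ majority observations, we test equality of their laws. Under the alternative, an unknown set in a class of VC dimension $d$ has minority mass at least $a$ and majority mass at most $b<a$. Let $t=(na+mb)/(n+m)$, and let $I$ be the Kullback--Leibler information that a known set with masses $(a,b)$ would carry. We prove that the minimax detection boundary at level $\alpha$ is
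\[
I=(1+o(1))\{\log\varphi(1/t)+\log(1/\alpha)\},
\]
where $\varphi(M)$ is the largest number of subsets of size at most $d$ that the class can cut out of at most $M$ points. The result assumes $t\to0$, $na\gg d\log 2d$ and $\log\varphi(1/t)\gg d\log(d\log(1/t))$. The last condition is automatic for every fixed class with unbounded $\varphi$. Neither $m/n$ nor $\alpha$ is restricted. One test, valid in finite samples and not depending on $(a,b)$, attains the boundary. For linear classifiers in $\mathbb R^p$ the first term is $\lfloor p/2\rfloor\log(1/t)$. For perfectly separated populations and $m\to\infty$, we also find the exact number of minority observations needed for uniformly consistent testing. The results are information-theoretic, and no efficient algorithm is claimed.
\end{abstract}

\section{Introduction}

A few hundred patients with a rare disease may be compared with a registry of millions, or a short list of suspicious transactions with an entire ledger. The difference of interest is often a signature that is unusual in the large population and less unusual in the small one. The signature is unknown, so the analyst searches for it in a family of classifiers. How strong must it be before any valid test can detect it? And how much do additional majority observations lower that threshold?

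Classifier two-sample tests (Lopez-Paz and Oquab, 2017; Kim et al., 2021) are a natural tool here, and they attain minimax rates over several standard families (Gerber et al., 2023). Zhou and Yu (2026) adapt them to severe imbalance by fitting classifiers on balanced blocks and merging the resulting $p$-values. They argue that surplus majority data are a source of evidence, and they name rare subpopulations as a direction for further work. Their power theorem, however, assumes that the fitted classifier already approximates a good one, and its signal condition does not weaken as the majority grows. It therefore measures neither the cost of finding the classifier nor the value of the surplus.

Other work answers parts of these questions. Bhattacharya and Valiant (2015) treat unequal samples on a finite alphabet, up to constant factors. Ramdas (2026) obtains optimal growth of evidence for a fixed pair of laws under arbitrary allocations, a regime in which the cost of searching is of lower order. Bun et al.\ (2026) relate identity testing against a class of distinguishers to its VC d and Rademacher complexity.

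The closest literature concerns scan statistics (Kulldorff, 1997). Exact detection constants are known for intervals, rectangles and other regular shapes, under conditions on the sampling design (D\"umbgen and Spokoiny, 2001; Arias-Castro et al., 2005, 2011; Walther, 2010). For general classes, there are guarantees in terms of VC dimension or metric entropy (Addario-Berry et al., 2010; K\"onig et al., 2020), but these need not be matched by lower bounds for the given class. To our knowledge, the exact distribution-free constant was not known for a general VC class, or even for halfspaces.

We determine this constant when the signature is rare in the pooled population. Our starting point is that a rare set typically contains only a few points of a suitably thinned sample. The relevant complexity is then the number of \emph{small} subsets that the class can isolate. In computational geometry such counts are called shallow-cell complexities (Clarkson and Shor, 1989; Chan et al., 2012). The contributions are as follows.

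\begin{enumerate}[leftmargin=*]
\item \textbf{An exact boundary, class by class.}
Under the three conditions in the abstract, Theorems~\ref{thm:power} and~\ref{thm:lower} give the minimax boundary with its leading constant. The lower bound holds for each individual class and against all tests. The dimension may grow, and the imbalance ratio and significance level are arbitrary.

\item \textbf{One valid test that attains it.}
A penalized scan of the empirical ROC frontier gives a finite-sample $p$-value (Theorem~\ref{thm:size}). Its validity rests on an inequality of Clarkson--Shor type that we prove for every VC class (Theorem~\ref{thm:count}).

\item \textbf{The value of the majority surplus.}
Consider rare signatures, a fixed level and a fixed class with $\varphi(M)=M^{\rho+o(1)}$, $\rho>0$. If $a/b\to1$, an unlimited majority is worth only as much as doubling a balanced sample. If $b=0$ and $m=n^{1+o(1)}$, the surplus divides the smallest detectable $a$ by $\log_2(1+m/n)$. Theorem~\ref{thm:few} settles the separate case of perfect separation with bounded $n$.
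\end{enumerate}

Section~\ref{sec:methods} sets up the problem and the test. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:examples} applies them, and Section~\ref{sec:discussion} discusses their limits. Proofs are in the Appendices.

\section{Methods}\label{sec:methods}

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent observations in a measurable space $\Omega$, with $n\le m$ and $N=n+m$. We identify a classifier with the set that it labels as minority. Let $\cH$ be a class of measurable sets with VC dimension $1\le d<\infty$. We assume that events quantified over $\cH$ are measurable, as they are for countable or semialgebraic classes.

A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever $P=Q$. For $0\le b<a\le1$, the alternative is
\[
\Theta(a,b)=\{(P,Q):\ P(h)\ge a\text{ and }Q(h)\le b\text{ for some }h\in\cH\}.
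\]
Nothing else is assumed about $P$ and $Q$. The space $\Theta_\delta$ of Zhou and Yu (2026), with the target classifier ranging over $\cH$, is the union of these sets over $a-b\ge2\delta$.

\subsection{The Impact of Sample Imbalance}

Write $\kl(x,y)$ for the divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(y)$. Define
\begin{equation}\label{eq:I}
t=\frac{na+mb}{N},\qquad I=I(a,b)=n\,\kl(a,t)+m\,\kl(b,t).
\end{equation}
For a known set with masses $(a,b)$, $I$ is the divergence of its $2\times2$ table from the nearest null. We call the signature \emph{rare} if $t\to0$. When $n/m\to0$, this says only that the false-positive rate $b$ tends to zero.

A larger majority raises $I$. It also lowers $t$, and at a finer resolution there are more candidate sets to search. The next definition measures that second effect. A \emph{trace} of $\cH$ on $S$ is a set $h\cap S$ with $h\in\cH$.

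\begin{definition}[Sparse Growth Function]
For real $M\ge0$, let
\[
\varphi(M)=\max_{S\subset\Omega,\ |S|\le M}\#\{h\cap S:\ h\in\cH,\ |h\cap S|\le d\}.
\]
\end{definition}

\subsection{A Penalized ROC Test}

\paragraph{Step 1. (Finding the attainable counts.)}
Let $X(h)$ and $Y(h)$ be the numbers of minority and majority observations in $h$. Call a pair of nonnegative integers $(k,l)$ \emph{attained} if $k/n>l/m$, $k+l\le N/2$, and some $h\in\cH$ has $X(h)\ge k$ and $Y(h)\le l$.

\paragraph{Step 2. (Paying for the search.)}
Put $\Lambda(k,l)=I(k/n,l/m)$ if $k/n>l/m$, and $\Lambda(k,l)=0$ otherwise. Define
\begin{equation}\label{eq:T}
T=\max_{(k,l)\text{ attained}}\Big[\Lambda(k,l)-\log\varphi\Big(\frac N{k+l}\Big)-C_0d\log\Big(2+\Lambda(k,l)+d\log\frac N{k+l}\Big)\Big],
\end{equation}
where $C_0$ is the absolute constant of Theorem~\ref{thm:size} and an empty maximum is $-\infty$. Report $\widehat p=\min\{1,e^{-T}\}$.

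The use of a scale-dependent additive penalty is due to D\"umbgen and Spokoiny (2001). The point here is which penalty to use: the term $\log\varphi$ is both sufficient and necessary.

\section{Theoretical Properties}\label{sec:theory}

We begin with two finite-sample results. For a sequence $z_1,\dots,z_N$, possibly with repetitions, traces are the index sets $\{i:z_i\in h\}$.

\begin{theorem}[Counting Small Traces]\label{thm:count}
For every $s\ge1$, a sequence of $N$ points has at most $(22s)^d\varphi(N/s)$ traces of size at most $s$. In particular,
\begin{equation}\label{eq:double}
\varphi(2M)\le(44d)^d\varphi(M).
\end{equation}
\end{theorem}

\begin{theorem}[Finite-Sample Size]\label{thm:size}
There is an absolute constant $C_0$ such that $\PP(\widehat p\le\alpha)\le\alpha$ whenever $P=Q$, for all $\cH$, all $m\ge n$ and all $\alpha\in(0,1)$.
\end{theorem}

For power, consider a sequence of problems in which $n,m,a,b,\alpha$ and $\cH$ may all vary.

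\begin{assumption}[Rare Signature]\label{A1}
$t\to0$.
\end{assumption}
\begin{assumption}[Enough Minority Carriers]\label{A2}
$na/(d\log2d)\to\infty$.
\end{assumption}
\begin{assumption}[Nontrivial Search]\label{A3}
$d\log(d\log(1/t))=o(\log\varphi(1/t))$.
\end{assumption}

\begin{theorem}[Power above the Boundary]\label{thm:power}
Fix $\varepsilon\in(0,1)$. Under Assumptions~\ref{A1}--\ref{A3}, if
\[
I\ge(1+\varepsilon)\{\log\varphi(1/t)+\log(1/\alpha)\},
\]
then $\PP(\widehat p\le\alpha)\to1$ uniformly over $\Theta(a,b)$. The conclusion persists if Assumptions~\ref{A2} and~\ref{A3} are weakened to $na\to\infty$ and $d\log(d\log(1/t))=o(I)$.
\end{theorem}

\begin{theorem}[No Power below the Boundary]\label{thm:lower}
Fix $\varepsilon\in(0,1)$. Under Assumptions~\ref{A1}--\ref{A3}, if
\[
I\le(1-\varepsilon)\{\log\varphi(1/t)+\log(1/\alpha)\},
\]
then every level-$\alpha$ test has power at most $\alpha+o(1)$ at some member of $\Theta(a,b)$. The test may be randomized and may depend on $(a,b)$.
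\end{theorem}

Theorem~\ref{thm:lower} does not follow just from having many candidate sets. The candidates may overlap heavily, and a test can look for the most visible part of the hidden set, as in planted subgraph problems (Mossel et al., 2023). The proof chooses the hidden set one point at a time. It gives each point a mass proportional to the entropy of that choice, so that no part becomes visible early.

\begin{remark}[Fixed classes]
Suppose $\cH$ is fixed and $\varphi$ is unbounded. By the Erd\H os--Rado sunflower lemma, the traces of size at most $d$ include arbitrarily large sunflowers. Keeping one point from each nonempty petal gives $\varphi(M)\ge\lfloor M\rfloor$. The three assumptions then reduce to $t\to0$ and $na\to\infty$. Classes with bounded $\varphi$, such as thresholds on the line, fall outside Theorem~\ref{thm:lower}.
\end{remark}

\begin{remark}[The smallest attainable $p$-value]
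The level may vanish at any rate. Under Assumptions~\ref{A1}--\ref{A3} and $I\ge(1+\varepsilon)\log\varphi(1/t)$, the smallest level compatible with power $1/2$ throughout $\Theta(a,b)$ is therefore $\varphi(1/t)\,e^{-(1+o(1))I}$.
\end{remark}

Assumption~\ref{A2} excludes a bounded minority sample. For perfectly separated populations that case also has an exact answer.

\begin{definition}[Isolation Rank]
Let $r(\cH)$ be the largest $j\ge0$ with the following property. For every $B$ there are disjoint $B$-point sets $S_1,\dots,S_j$ such that every set consisting of one point from each $S_i$ is a trace on $\bigcup_iS_i$.
\end{definition}

When $B\ge2$, one point from each $S_i$ forms a shattered set, so $r(\cH)\le d$. The pattern is a one-sided version of the one that defines dp-rank in model theory.

\begin{theorem}[Bounded Minority Samples]\label{thm:few}
Fix $\cH$ and $n\ge1$.
\begin{enumerate}[label=(\roman*)]
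\item If $n>r(\cH)$, there are tests with power one throughout $\Theta(1,0)$ whose level tends to zero as $m\to\infty$.
\item If $n\le r(\cH)$, then for every $m$ and every test, the level plus the worst type-II error over $\Theta(1,0)$ is at least $n!/n^n$.
\end{enumerate}
\end{theorem}

\section{Applications to Common Classifier Classes}\label{sec:examples}

\subsection{Linear and Deep Classifiers}

\begin{corollary}[Linear Classifiers]\label{cor:linear}
Let $\cH$ be the halfspaces of $\mathbb R^p$, $p\ge2$, so that $d=p+1$. If Assumptions~\ref{A1} and~\ref{A2} hold and $\log p=o(\log(1/t))$, the boundary is
\[
I=(1+o(1))\{\lfloor p/2\rfloor\log(1/t)+\log(1/\alpha)\}.
\]
Moreover, $r(\cH)=\lfloor p/2\rfloor$.
\end{corollary}

Thus the correct coefficient is less than half the VC dimension. With an unlimited majority, exactly $\lfloor p/2\rfloor+1$ minority observations are needed for uniformly consistent detection of linear separation.

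For a fixed network with $W$ real parameters and piecewise-polynomial activations, there are $O(M^W)$ traces on $M$ points (Goldberg and Jerrum, 1995). If $t\to0$ and $na\to\infty$, Theorem~\ref{thm:power} shows that $I\ge(1+\varepsilon)\{W\log(1/t)+\log(1/\alpha)\}$ suffices. Depth does not enter this leading term, although it can multiply the VC dimension (Bartlett et al., 2019).

The coefficient need not be an integer. Let $\cH$ be the edge set of the disjoint union of the incidence graphs of all finite projective planes. This graph has no four-cycle, so $M$ vertices span $O(M^{3/2})$ edges, and the planes attain that order. The coefficient of $\log(1/t)$ is $3/2$.

\subsection{The Value of the Majority Surplus}

Fix $\alpha$ and a class with $\varphi(M)=M^{\rho+o(1)}$, $\rho>0$.

First let $b\to0$, $a/b\to1$ and $na\to\infty$. Expanding \eqref{eq:I} gives $I\sim nm(a-b)^2/(2Nb)$, so the boundary is
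\[
a-b\sim\sqrt{2\rho\,b\log(1/b)\,(1/n+1/m)}.
\]
The design $(n,\infty)$ is no better than $(2n,2n)$.

Next let $b=0$ and $a\to0$. Then $I=na\log(1+m/n)+O(na^2)$. For $m=n^{1+o(1)}$ the boundary is
\[
na\sim\frac{\rho\log n}{\log(1+m/n)}.
\]
Here the gain from the surplus is unbounded. For comparison, the sufficient condition of Zhou and Yu (2026) requires $na\gg\sqrt n$ on these alternatives, whatever the value of $m$.

\section{Conclusion and Discussion}\label{sec:discussion}

Under Assumptions~\ref{A1}--\ref{A3}, the evidence that a test can guarantee is, to first order, the information in one $2\times2$ table minus the logarithm of the sparse growth function. The imbalance ratio enters only through $I$ and $t$.

The results have several limits. They concern rare sets that are enriched in the minority, and so do not cover the part of $\Theta_\delta$ where $b$ stays away from zero. The boundary is a worst case over distributions, and it can be lower for a particular majority law. We have not evaluated $C_0$, and computing \eqref{eq:T} requires exact optimization over $\cH$. We have also not determined which sample-splitting or efficiently trained classifier tests reach the same constant.

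\appendix

\section{Preliminaries}

Throughout, $C,C',C_1,C_2$ are absolute constants, and $C$ may change from line to line. Besides Bernstein's inequality and Sauer's bound of $(eN/d)^d$ traces on $N\ge d$ points, we use the following results.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Join two traces on a finite set if they differ in exactly one point. This graph has an orientation with all out-degrees at most $d$ (Haussler et al., 1994).
\item Let $\nu$ be a law and $\sigma\le1/2$. If distinct members of $G\subset\cH$ satisfy $\nu(g\triangle g')>\sigma$, then $\log|G|\le Cd\log(1/\sigma)$ (Haussler, 1995).
\item The class $\mathcal D=\cH\cup\{h\setminus g:h,g\in\cH\}$ has VC dimension at most $Cd$. Let $\gamma,\sigma\in(0,1/2)$ and $x\ge1$ satisfy $n\gamma^2\sigma\ge C(d\log(1/\sigma)+x)$. With probability at least $1-e^{-x}$, the empirical law $\widehat\nu$ of $n$ draws from $\nu$ satisfies $|\widehat\nu(E)-\nu(E)|\le\gamma\max\{\nu(E),\sigma\}$ for all $E\in\mathcal D$ (Li et al., 2001; Har-Peled and Sharir, 2011).
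\item If a set holds a fraction $u<a$ of a finite population, a uniform $n$-subset has at least $na$ points in it with probability at most $e^{-n\kl(a,u)}$ (Hoeffding, 1963).
\end{enumerate}

Since $I(a,b)=\min_u\{n\kl(a,u)+m\kl(b,u)\}$, the function $I$ is convex and vanishes on the diagonal. Hence, for $b'\le b<a\le a'$,
\begin{equation}\label{eq:mono}
I(a,b)\le n\kl(a,b),\qquad I(a,b')\ge I(a,b),\qquad I(a',b)\ge\frac{a'}aI(a,b).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Z$ be the likelihood ratio of one product law to another, and let $D$ be their divergence. Suppose each factor of $Z$ is at most $R\ge1$. For $\eta\in(0,1]$, put $\theta=\eta/(2+2\log R)$. Under the first law, for all $y\ge0$,
\[
\PP(|\log Z-D|>\eta D+y)\le2e^{-\theta y}.
\]
\end{lemma}

\begin{proof}
Let $f(z)=z\log z-z+1$. We have $(1+\theta)R^\theta\le1+\eta$ and $(1-\theta)R^{-\theta}\ge1-\eta$. Comparing second derivatives gives, on $[0,R]$,
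\[
z^{1\pm\theta}\le1+(1\pm\theta)(z-1)\pm\theta(1\pm\eta)f(z).
\]
Integrate each factor against the second law and multiply. Under the first law this yields $\EE Z^{\pm\theta}\le\exp\{\pm\theta(1\pm\eta)D\}$. Apply Markov's inequality.
\end{proof}

In our applications $t\le1/2$, and the factors are at most $\max\{a/t,2\}$. Since $\kl(a,t)\ge a\log(a/t)-a$, we may take $\log R=1+I/(na)$, that is,
\begin{equation}\label{eq:theta}
\theta=\frac{\eta}{4+2I/(na)}.
\end{equation}

\section{Proof of Theorem~\ref{thm:count}}

We follow the random sampling method of Clarkson and Shor (1989), with (F1) in place of their geometric defining points. Let $M=\lfloor N/(2s)\rfloor$. If $M<d$, then $N<2sd$, and Sauer's bound gives at most $(2es)^d$ traces. Assume $M\ge d$.

For each index set $U$ with $|U|>d$, fix an orientation as in (F1). For each trace $E$ on $U$, fix a set $D(U,E)\subset U$ of exactly $d$ indices that includes the directions of all edges leaving $E$.

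Start from $U=\{1,\dots,N\}$ and delete uniformly random indices until $M$ remain. Say that an original trace $A$ \emph{survives} if no deleted index belongs to the current set $D(U,A\cap U)$. When two traces first become equal, they were joined by an edge in the deleted direction, and its tail does not survive. So distinct survivors have distinct final traces.

Each $A$ survives with probability
\[
\prod_{u=M+1}^N\Big(1-\frac du\Big)=\binom Md\Big/\binom Nd\ \ge\ \Big(\frac M{eN}\Big)^d\ \ge\ (4es)^{-d}.
\]
The chance of surviving the remaining steps depends only on $|U|$. Conditional on survival, each deletion is therefore uniform on $U\setminus D(U,A\cap U)$.

Put $V=(|A\cap U|-d)_+$. At least $V$ of the $|U|-d$ eligible indices lie in $A$. Each step thus multiplies the conditional mean of $V$ by at most $1-1/(|U|-d)$. If $|A|\le s$, the final mean is at most $s(M-d)/(N-d)\le1/2$.

Hence $A$ survives and ends with size at most $d$ with probability at least $(4es)^{-d}/2$. At most $\varphi(M)$ traces can do so together. Taking expectations proves the first claim, since $8e<22$. The choice $s=2d$ gives \eqref{eq:double}. \qed

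\section{Proof of Theorem~\ref{thm:size}}

Let $P=Q=\nu$. We first give a bound that is effective when $k$ is small, however large $m$ and $l$ are. Its subsampling step resembles the large ghost sample of Devroye (1982).

\begin{lemma}\label{lem:small}
For integers $k,l\ge0$ with $l/m<k/n\le1$,
\[
\PP\{\exists h\in\cH:X(h)=k,\ Y(h)\le l\}\le(Ck)^{3d}\,\varphi\Big(\frac N{k+l}\Big)e^{-\Lambda(k,l)}.
\]
\end{lemma}

\begin{proof}
Write $a=k/n$, $b=l/m$ and $t=(k+l)/N$. Given the randomly ordered pooled sample, the minority indices form a uniform $n$-subset.

\emph{Case $l\le k^2$.} By Theorem~\ref{thm:count}, at most $(44k^2)^d\varphi(1/t)$ traces have size at most $k+l$. A trace of size $s=k+l_0$, with $0\le l_0\le l$, receives exactly $k$ minority indices with probability
\[
\binom nk\binom m{l_0}\Big/\binom Ns\le\sqrt{8s}\,e^{-\Lambda(k,l_0)}\le4k\,e^{-\Lambda(k,l)}.
\]
Here we used \eqref{eq:mono} and the bounds $e^{NH(s/N)}/\sqrt{8s}\le\binom Ns\le e^{NH(s/N)}$, where $H$ is binary entropy. A union bound completes this case.

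\emph{Case $l>k^2$.} Keep a uniform subsample of $m'=\lceil k^2/b\rceil\le m$ majority points, so that $k^2\le m'b\le k^2+1$. On the event in question, fix a witness $h$. By Markov's inequality, with conditional probability at least $1/(k+1)$ its trace on the reduced pool has size at most
\[
s'=k+m'b(1+1/k)\le5k^2.
\]
Since $a>b$ and $m'\le m$, we have $t\le s'/(n+m')\le b(1+2/k)$. The reduced pool therefore has at most $(110k^2)^d\varphi(1/t)$ such traces.

For $u<a$, the derivative of $\kl(a,u)$ in $u$ is at least $-a/u$. By (F4), each such trace receives $k$ minority indices with probability at most
\[
\exp\{-n\kl(a,b)+k\log(1+2/k)\}\le e^{2-\Lambda(k,l)}.
\]
(If $b(1+2/k)\ge a$, the same derivative bound shows that the left side is at least one.) Multiply by the number of traces and by $k+1$.
\end{proof}

For $M\in\{2,4,8,\dots\}$ and an integer $\lambda\ge0$, define the \emph{cell} $(M,\lambda)$ to be the set of pairs with $k/n>l/m$ and
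\[
M\le N/(k+l)<2M,\qquad\lambda\le\Lambda(k,l)<\lambda+1.
\]
Put $L=\lambda+d\log(2M)+L_0$, where $L_0$ is a sufficiently large absolute constant. Note that $d\le L$.

\begin{lemma}\label{lem:cell}
Some pair in the cell $(M,\lambda)$ is attained with probability at most $L^{C_1d}\varphi(M)e^{-\lambda}$.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial, so let $\lambda\ge1$.

\emph{Step 1: pairs with $k\le L^8$.} For each $k$ it suffices to consider the largest $l$ in the cell. By \eqref{eq:mono}, $\Lambda(k',l)\ge\lambda k'/k$ for $k'\ge k$. By Lemma~\ref{lem:small}, this pair is attained with probability at most
\[
\varphi(2M)\sum_{k'\ge k}(Ck')^{3d}e^{-\lambda k'/k}\le(C'dk)^{4d}\varphi(2M)e^{-\lambda}.
\]
Summing over $k\le L^8$ and using \eqref{eq:double} gives $L^{Cd}\varphi(M)e^{-\lambda}$.

\emph{Step 2: the remaining pairs have small relative deviations.} Suppose the cell contains a pair with $k>L^8$. Write $a=k/n$, $b=l/m$ and $t=(k+l)/N$, so that $1/(2M)<t\le1/M\le1/2$. Use $\kl(x,y)\ge(x-y)^2/(2\max\{x,y\})$, $\Lambda\le L$ and $m\ge n$. These give
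\[
n/M\ge nt\ge L^8/2,\qquad a-t\le t/L,\qquad t-b\le t/L.
\]
On $[b,a]$ we then have $u(1-u)\ge(1-2/L)t(1-t)$. With $n_e=nm/N$, Taylor's theorem yields
\begin{equation}\label{eq:gap}
n_e(a-b)^2\ge2\lambda(1-2/L)\,t(1-t).
\end{equation}

\emph{Step 3: a small net.} Let $\sigma=1/(ML^4)$. Let $G$ be a maximal subfamily of $\{h\in\cH:\nu(h)\le2/M\}$ with pairwise distances $\nu(g\triangle g')>\sigma$. We claim that
\begin{equation}\label{eq:net}
|G|\le L^{Cd}\varphi(M).
\end{equation}
This is a weak form of the shallow packing lemma (Dutta et al., 2016), and we prove it by the sampling argument of Dudley (1978). Assume $G$ is nonempty. By (F2), $\log|G|\le CL^2$.

Draw $N_1=\lceil(2\log|G|+2)/\sigma\rceil$ points from $\nu$. All members of $G$ have distinct traces, except with probability at most $e^{-2}$. By two uses of Markov's inequality, with probability at least $1/2$ at least half of these traces have size at most $s=8N_1/M\le CL^6$. Both events can occur together, and Theorem~\ref{thm:count} gives $|G|\le2(22s)^d\varphi(M/8)$. This proves \eqref{eq:net}.

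\emph{Step 4: passing to the net.} We have $d\log(1/\sigma)+\lambda\le CL^2$ and $n\sigma\ge L^4/2$. So (F3) applies to both samples with $x=\lambda$ and $\gamma=C'L/\sqrt{n\sigma}\le C/L$. Its conclusion fails with probability at most $2e^{-\lambda}$; suppose it holds.

Let $h$ attain a pair from Step 2. Since $Y(h)/m\le t$, we get $\nu(h)\le t/(1-\gamma)\le2/M$. Choose $g\in G$ with $\nu(g\triangle h)\le\sigma$. Then $\nu(g)\le(1+C/L)t$, and therefore
\[
v_g:=\max\Big\{\nu(g)(1-\nu(g)),\frac1{4M}\Big\}\le(1+C/L)\,t(1-t).
\]
Applying (F3) to $h\setminus g$ and $g\setminus h$ gives $X(g)/n-Y(g)/m\ge a-b-4\gamma\sigma$, where $\gamma\sigma=C'/(L\sqrt{nM})$. Together with \eqref{eq:gap} and $\lambda\le L$, this implies
\[
\xi_g:=\sqrt{n_e/v_g}\,\{X(g)/n-Y(g)/m\}\ \ge\ \sqrt{2\lambda}-C/\sqrt L.
\]
For fixed $g$, $\xi_g$ is a sum of independent centered variables. Their total variance is at most one, and each is bounded by $2\sqrt{M/n}\le3L^{-4}$. By Bernstein's inequality the last event has probability at most $Ce^{-\lambda}$. A union bound using \eqref{eq:net} completes the proof.
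\end{proof}

Now fix $x>0$. If a cell contains a pair whose score in \eqref{eq:T} is at least $x$, then
\[
\varphi(M)e^{-\lambda}\le e^{1-x}u^{-C_0d},\qquad u=2+\lambda+d\log M.
\]
Also $L\le u^{C_2}$. Summing Lemma~\ref{lem:cell} over these cells, with $M=2^j$, gives
\[
\PP(T\ge x)\le e^{1-x}\sum_{j\ge1}\sum_{\lambda\ge0}(2+\lambda+j\log2)^{-(C_0-C_1C_2)}\le e^{-x}
\]
when $C_0$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:power}}

We use only the weaker assumptions, which imply $I/d\to\infty$. Let $h$ witness $(P,Q)\in\Theta(a,b)$. Couple the data to independent $K\sim\mathrm{Bin}(n,a)$ and $K'\sim\mathrm{Bin}(m,b)$ so that $X(h)\ge K$ and $Y(h)\le K'$. Put $\widehat t=(K+K')/N$. Since $Nt\ge na\to\infty$, we have $t/2\le\widehat t\le1/2$ with probability tending to one.

Let $Z$ be the likelihood ratio of $(a,b)$ to $(t,t)$ for these counts. By concavity of the log-likelihood, $\Lambda(K,K')$ is its maximum over $\{a'\ge b'\}$ minus its maximum over $\{a'=b'\}$. Hence
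\[
\Lambda(K,K')\ge\log Z-N\kl(\widehat t,t).
\]
The last term has mean at most $N\operatorname{Var}(\widehat t)/\{t(1-t)\}\le1$. Apply Lemma~\ref{lem:conc} with $y=\eta I$, noting that $\theta I\to\infty$ by \eqref{eq:theta}. For each fixed small $\eta$, we obtain $\Lambda:=\Lambda(K,K')\ge(1-3\eta)I>0$ with probability tending to one.

On these events $(K,K')$ is attained. By \eqref{eq:double}, its total penalty is at most
\[
\log\varphi(1/t)+Cd\log(d\log(1/t))+C_0d\log(1+\Lambda/d)=\log\varphi(1/t)+o(\Lambda).
\]
Thus eventually $T\ge(1-4\eta)I-\log\varphi(1/t)$ on these events. This is at least $\log(1/\alpha)$ when $(1-4\eta)(1+\varepsilon)\ge1$. None of the estimates depends on $(P,Q)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

If a finitely supported law $\nu$ gives mass $t$ to a point $x$, let $\nu_x^u$ be the law with $\nu$-density
\[
1+\frac{(u-t)(\one_x-t)}{t(1-t)}.
\]
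It gives $x$ mass $u$ and rescales the other masses proportionally. We need the following version of the standard truncated second-moment bound.

\begin{lemma}\label{lem:needle}
Let $\nu$ have $B$ distinguished points, each of mass $t$. For such a point $x$, draw one sample from $\nu_x^a$ and one from $\nu_x^b$, of any fixed sizes. Erase each observation independently with probability $1-w$, and call the resulting law $\PP_x$. Define $\PP_0$ likewise with both samples drawn from $\nu$, and put $Z_x=d\PP_x/d\PP_0$. For $\delta>0$ and $q=\max_x\PP_x(Z_x>\delta B)$,
\[
\mathrm{TV}\Big(\frac1B\sum_x\PP_x,\ \PP_0\Big)\le\sqrt{\delta+2q}.
\]
\end{lemma}

\begin{proof}
For $x\ne y$, the indicators $\one_x$ and $\one_y$ have negative covariance under $\nu$, so $\EE_0Z_xZ_y\le1$. Let $\widetilde Z=B^{-1}\sum_xZ_x\one\{Z_x\le\delta B\}$. Then $\EE_0\widetilde Z\ge1-q$ and $\EE_0\widetilde Z^2\le1+\delta$. The total variation distance is at most $\EE_0(1-\widetilde Z)_+\le\sqrt{\delta+2q}$.
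\end{proof}

Write $\Phi=\log\varphi(1/t)$, $J=\Phi+\log(1/\alpha)$ and $\eta=\varepsilon/16$. All statements below hold far enough along the sequence.

\paragraph{Step 1. (A regular tree of traces.)}
Choose $S$ with $|S|\le1/t$ that has $e^\Phi$ traces of size at most $d$. Assumption~\ref{A3} forces $|S|\ge2d$. We thin this family three times.
\begin{itemize}
\item Keep the traces avoiding a suitable point $x_0\in S$. At least half remain.
\item Keep those of one common size $j$, where $1\le j\le d$. A fraction at least $1/(d+1)$ remains.
\item Partition $S\setminus\{x_0\}$ into $S_1,\dots,S_j$, and keep the traces with one point in each part. A random partition shows that a fraction at least $j!/j^j\ge e^{-d}$ can be kept.
\end{itemize}
View the remaining traces as paths $(x_1,\dots,x_j)$, $x_i\in S_i$, in their tree of prefixes.

For $i=j,j-1,\dots,1$, group the nodes at depth $i-1$ by the dyadic range of their number of children. Keep the group with the most children in total, say the one with range $[B_i,2B_i)$. Prune each of its nodes to exactly $B_i$ children. This retains at least a fraction $1/(2+2\log_2|S|)$ of the current nodes at depth $i$. In the final tree, every node at depth $i-1$ has $B_i$ children, and
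\[
\sum_i\log B_i\ge\Phi-Cd\log\log(1/t)=(1-o(1))\Phi.
\]

\paragraph{Step 2. (Allocating mass by entropy.)}
Call level $i$ active if $\log B_i\ge\varepsilon\Phi/(16d)$. The sum $\Phi'$ of $\log B_i$ over active levels is at least $(1-\varepsilon/8)\Phi$. Put $w_i=\log B_i/\Phi'$ for active levels, and $w_i=0$ otherwise.

Let $\nu_i$ give mass $t$ to each point of $S_i$ and the remaining mass to $x_0$. For a path $A=(x_1,\dots,x_j)$, define
\[
P_A=\sum_iw_i(\nu_i)_{x_i}^a,\qquad Q_A=\sum_iw_i(\nu_i)_{x_i}^b,\qquad\nu=\sum_iw_i\nu_i.
\]
A set $h\in\cH$ with trace $A$ meets $S_i\cup\{x_0\}$ exactly in $x_i$. Hence $P_A(h)=a$ and $Q_A(h)=b$, so $(P_A,Q_A)\in\Theta(a,b)$.

We compare the null $(\nu,\nu)$ with the mixture over a uniform path $A$. We also reveal the component $i$ of every observation, which can only help the test.

\paragraph{Step 3. (Dividing the observations.)}
Let $\kappa=0$ if $\Phi<\varepsilon J/4$, and $\kappa=\min\{1,(1-\varepsilon/2)\Phi/I\}$ otherwise. The first portion of the data consists of $\lfloor\kappa n\rfloor$ minority and $\lfloor\kappa m\rfloor$ majority observations. The second consists of the rest. For fixed $A$, their divergences from the null satisfy
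\[
I_1\le\kappa I\le(1-\varepsilon/2)\Phi,\qquad I_2\le(1-\kappa)I+I/n.
\]

\paragraph{Step 4. (The first portion looks null.)}
Let $\Delta$ be the total variation distance between the mixture and the null on the first portion. We show that $\Delta\to0$. This is trivial if $\kappa=0$, so assume $I\le J\le4\Phi/\varepsilon$.

Let hybrid $i$ use the alternative laws in components $1,\dots,i$ and the null laws in the others. Hybrids $i$ and $i-1$ coincide if $w_i=0$. Otherwise, condition on $x_1,\dots,x_{i-1}$, so that $x_i$ is uniform on $B_i$ points. The two hybrids then arise from the two laws in Lemma~\ref{lem:needle}, with $w=w_i$, by the same random rule for filling in erased observations.

In that lemma, each $\PP_x$ has divergence $w_iI_1\le(1-3\varepsilon/8)\log B_i$ from $\PP_0$. Take $\delta=B_i^{-\varepsilon/8}$. Lemma~\ref{lem:conc} with $y=(\varepsilon/8)\log B_i$ gives $q\le2B_i^{-\theta\varepsilon/8}$. By \eqref{eq:theta}, for some $c_\varepsilon>0$,
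\[
\theta\log B_i\ge c_\varepsilon\min\{\Phi,na\}/d.
\]
By Assumptions~\ref{A2} and~\ref{A3}, the right side divided by $\log2d$ tends to infinity. Successive hybrids are therefore at distance $o(1/d)$, uniformly in $i$. Summing gives $\Delta\to0$.

\paragraph{Step 5. (The second portion is too weak.)}
If $\kappa=1$, the average power is at most $\alpha+\Delta$, as required. Otherwise $I\le(1-\varepsilon)J$ and the definition of $\kappa$ give
\[
(1-\kappa)I\le\log(1/\alpha)-\varepsilon J/2.
\]
Let $Z_A^{(1)}$ and $Z_A^{(2)}$ be the likelihood ratios of the two portions. We have $n\to\infty$ and $\theta J\to\infty$. Lemma~\ref{lem:conc} with $y=\eta J$ thus shows that
\[
Z_A^{(2)}\le\alpha^{-1}e^{-\varepsilon J/4}
\]
with probability $1-o(1)$ under $(P_A,Q_A)$, uniformly in $A$.

Let $\overline Z$ be the average of $Z_A^{(1)}$ over paths. The event $\{\overline Z>2\}$ has mixture probability at most $2\Delta$. Changing measure to the null, the average power of a level-$\alpha$ test $\psi$ is at most
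\[
2\Delta+o(1)+\alpha^{-1}e^{-\varepsilon J/4}\,\EE_0\big[\psi\overline Z\one\{\overline Z\le2\}\big]\le o(1)+2e^{-\varepsilon J/4}=o(1).
\]
Some path has power no larger than the average. \qed

\section{Proofs of Theorem~\ref{thm:few} and Corollary~\ref{cor:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(i) Reject if some $h\in\cH$ contains every $X_i$ and no $Y_j$. The power on $\Theta(1,0)$ is one. By exchangeability, the level is at most the largest fraction of $n$-subsets that are traces on a sequence of $N$ points.

Suppose this fraction does not tend to zero. A sufficiently large $n$-uniform hypergraph of fixed positive density contains a complete $n$-partite hypergraph with parts of any prescribed size $B$ (Erd\H os, 1964). For $B\ge2$ its indices represent distinct points, because some trace separates any two of them. Thus $r(\cH)\ge n$, a contradiction.

(ii) Take $S_1,\dots,S_n$ as in the definition of $r(\cH)$, and let $\nu$ be uniform on their union. Form $A$ by choosing one uniform point from each part. Let $P_A$ be uniform on $A$, and $Q_A$ uniform on the other points. Then $(P_A,Q_A)\in\Theta(1,0)$.

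Under both the mixture and the null $(\nu,\nu)$, the minority observations fall in distinct parts with probability $n!/n^n$. Given this event, they have the same law in both cases. Also $\mathrm{TV}(Q_A^m,\nu^m)\le m/B$. The two laws therefore share mass at least $(1-m/B)\,n!/n^n$. Let $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We recall the count of Clarkson and Shor (1989), keeping track of $p$. On the moment curve, every $\lfloor p/2\rfloor$-subset of a finite set is a trace: use the square of a polynomial that vanishes on it. Hence $\varphi(M)\ge\binom{\lfloor M\rfloor}{\lfloor p/2\rfloor}$ and $r(\cH)\ge\lfloor p/2\rfloor$.

For the upper bound, let $p<|S|\le M$. A small perturbation puts $S$ in general position and loses no traces. For a trace $A$, consider the pointed cone of affine functions that are nonnegative on $A$ and nonpositive on $S\setminus A$. An extreme ray gives an oriented hyperplane through $p$ points with at most $|A|$ points strictly on its positive side. Each such hyperplane accounts for at most $2^p$ traces.

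Retain each point independently with probability $1/(d+1)$. A hyperplane with at most $d$ positive points becomes an oriented facet of the retained set with probability at least $(d+1)^{-p}/e$. There are at most $2M^{\lfloor p/2\rfloor}$ such facets, by the upper bound theorem (McMullen, 1970). Therefore, for $M>p$,
\[
\log\varphi(M)=\lfloor p/2\rfloor\log M+O(p\log p).
\]
This verifies Assumption~\ref{A3} and gives the boundary. Finally, with $r=r(\cH)$, we have $\varphi(rB)\ge B^r$ for every $B$, so $r\le\lfloor p/2\rfloor$.
\end{proof}

\section*{References}
{\small
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,itemsep=0pt]
\item Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38.
\item Arias-Castro, E., Cand\`es, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39.
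\item Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.
\item Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.
\item Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. \emph{NeurIPS}.
\item Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
\item Chan, T., Grant, E., K\"onemann, J. and Sharpe, M. (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. \emph{SODA}.
\item Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.
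\item Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.} 12.
\item Dudley, R. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6.
\item D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.
\item Dutta, K., Ezra, E. and Ghosh, A. (2016). Two proofs for shallow packings. \emph{Discrete Comput. Geom.} 56.
\item Erd\H os, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2.
\item Gerber, P., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. \emph{COLT}.
\item Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18.
\item Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete Comput. Geom.} 45.
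\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.
\item Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.} 115.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. \emph{Ann. Statist.} 49.
\item K\"onig, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \emph{Ann. Statist.} 48.
\item Kulldorff, M. (1997). A spatial scan statistic. \emph{Comm. Statist. Theory Methods} 26.
\item Li, Y., Long, P. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62.
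\item Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. \emph{ICLR}.
\item McMullen, P. (1970). The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17.
\item Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. \emph{COLT}.
\item Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
\item Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38.
\item Zhou, G. and Yu, X. (2026). From imbalance to evidence: deep nonparametric testing for complex data under severe sample imbalance. arXiv:2610.12946.
\end{itemize}}

\end{document}
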